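# One Coreset of Optimal Size for the Classical Robust Regression Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for a regression problem is a small weighted subset of the data whose loss approximates the full loss at every parameter. Its optimal size is known for least squares and least absolute deviations. For the losses of robust statistics it has remained open: the best bounds for the Tukey loss are superlinear in the dimension, and the dependence on the sample size is undetermined even for the Huber loss. We show that any $n$ observations in dimension $d$ have an $\varepsilon$-coreset of size $O\big(d\varepsilon^{-2}\log(2+n\varepsilon^2/d)\big)$. The same weights work, at every scale, for every loss with a nonincreasing weight function. This class includes the Huber, Tukey, truncated quadratic, Welsch and Cauchy losses. No condition is placed on the data or the parameter, and the loss need not be differentiable. For each of the named losses we prove a matching lower bound when $d\ge\varepsilon^{-2}$. The main tool is a Gaussian complexity bound, free of logarithmic factors, for sums of arbitrarily many Lipschitz ridge functions.

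## 1 Introduction and Motivation

Robust regression replaces the squared loss by one that grows more slowly, or stops growing, so that gross errors have limited influence. The resulting objective is often nonconvex. It is usually minimized many times, from different starting points and with different losses and scales. It is therefore useful to compress the data once, in a way that preserves all of these objectives. This paper determines how far such compression can go.

### 1.1 Formulating Coresets for Robust Regression

Let $(a_i,b_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, be arbitrary observations, with residuals $r_i(x)=\langle a_i,x\rangle-b_i$. A vector $w\in[0,\infty)^n$ is an *$\varepsilon$-coreset* for a loss $\ell$ if

$$
\Big|\sum_{i=1}^n (w_i-1)\,\ell(r_i(x))\Big|\le\varepsilon\sum_{i=1}^n\ell(r_i(x))\qquad\text{for all }x\in\mathbb R^d. \tag{1}
$$

Its *size* is its number of nonzero entries. Minimizing the weighted loss over any constraint set gives a $\frac{1+\varepsilon}{1-\varepsilon}$-approximate minimizer of the full loss over that set.

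### 1.2 Robust Losses in the Coreset Literature

Dimension reduction for general M-estimators was studied by Clarkson and Woodruff [6], and for the Tukey loss by Clarkson, Wang and Woodruff [5]. The strongest results known to us are the following.

- Musco, Musco, Woodruff and Yasuda [12] obtain size $d^2\,\mathrm{poly}(\varepsilon^{-1}\log n)$ for general M-estimators of at most quadratic growth. They also show that the total sensitivity can be of order $d\log(n/d)$ for the Tukey loss and $d\log\log(n/d)$ for the Huber loss.
- Jambulapati, Lee, Liu and Sidford [9] obtain near-linear size for losses that grow at least like a positive power. For the Huber loss their bound is $O\big(d\varepsilon^{-2}\log n\,\log^3(d\varepsilon^{-1}\log n)\big)$. For the Tukey loss, in the form $\min\{t^2,1\}$, it is $\tilde O(d^{1+o(1)}\varepsilon^{-2})$ and requires polynomially bounded rows and parameters.
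- Size $O(d/\varepsilon^2)$ is known for the squared loss [3] and the absolute loss [15]. See [13, 20] for other powers, and [2] for an optimal result on finite abelian groups. The arguments for powers use homogeneity, which robust losses lack.

### 1.3 Motivation and Contribution

These results leave three problems.

**Problem I: Bounded losses.** Does the Tukey loss have coresets of size linear in $d$, for arbitrary data and all parameters?

**Problem II: The exact size.** What is the joint dependence on $n$, $d$ and $\varepsilon$? For the Huber loss, the known results leave a gap between $\log\log n$ and $\log n$.

**Problem III: Not knowing the loss.** What does it cost to choose the coreset before the loss and its scale?

We answer them as follows.

- There is a coreset of size $O\big(d\varepsilon^{-2}\log(2+n\varepsilon^2/d)\big)$ that serves all losses with nonincreasing weight function, and many others, simultaneously (Theorem 2).
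- For $d\ge\varepsilon^{-2}$ this size, capped at $n$, is necessary for each of the Huber, Tukey, truncated quadratic, Welsch, Cauchy and Geman–McClure losses alone (Theorem 3). Not knowing the loss therefore costs only a constant factor in the worst case.
- A single coreset of size $O(d\varepsilon^{-4}\log(2+n/d))$ serves every continuous monotone loss of at most quadratic growth. Its dependence on $n$ and $d$ is again optimal.

Our upper bounds are existence results. Unlike [9, 12], we do not give a polynomial-time construction.

As in [14, 15], the proof removes observations by repeated partial coloring. By duality, an obstruction to partial coloring is a large combination of loss vectors that correlates with Gaussian noise. We represent such a combination by a Poisson sample of parameters. The correntropy loss $1-e^{-t^2}$ [11] is multiplicative over this sample, so its contribution can be computed exactly. Any other loss differs from a combination of correntropy losses by a sum of Lipschitz bumps, and Theorem 1 controls these.

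Section 2 introduces the class of losses. Section 3 contains the complexity bound, the upper and lower bounds, and some comments. Section 4 concludes.

## 2 Regular Losses and Their Examples

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We consider losses of the form

$$\ell(t)=\int_0^{|t|}u\,\omega(u)\,du,$$

where $\omega$ is measurable and locally bounded on $(0,\infty)$. This is the *weight function* of iteratively reweighted least squares.

**Definition 1 (Regular Loss).** Let $o_k=\sup\{|\omega(u)-\omega(u')|:u,u'\in[2^k,2^{k+1}]\}$. The *envelope* of $\ell$ is

$$
\ell^\sharp(t)=t^2\limsup_{u\to\infty}|\omega(u)|+\sum_{k\in\mathbb Z}o_k\min\{t^2,4^k\}.
$$

The loss is *$\Lambda$-regular* if $\ell^\sharp\le\Lambda\ell$.

If the envelope is finite, then $\omega(\infty)$ exists and

$$
\omega=\omega(\infty)+\sum_{k\in\mathbb Z}\omega_k,\qquad \omega_k(u)=\omega\big(\min\{\max\{u,2^k\},2^{k+1}\}\big)-\omega(2^{k+1}). \tag{2}
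$$

Each $\omega_k$ is bounded by $o_k$ in absolute value, constant on $(0,2^k]$ and zero on $[2^{k+1},\infty)$.

**Lemma 1.**

(a) If $\omega$ is nonnegative and nonincreasing, then $\ell$ is $2$-regular.

(b) If $\ell(t)>0$ and $\theta\le t^2\omega(t)/\ell(t)\le2-\theta$ for some $\theta>0$ and all $t>0$, then $\ell$ is $(C/\theta)$-regular.

(c) Let $\ell$ be any even continuous function with $\ell(0)=0$ such that $\ell(t)$ is nondecreasing and $\ell(t)/t^2$ is nonincreasing for $t>0$. For $0<\varepsilon\le1/2$ there is a $(C/\varepsilon)$-regular loss $\tilde\ell$ with $\ell\le\tilde\ell\le e^{2\varepsilon}\ell$.

*Proof.* (a) In (2) we have $\omega_k\ge0$, and $\omega_k=o_k$ on $(0,2^k]$. Integration gives $\ell\ge\ell^\sharp/2$.

(b) Here $\ell(t)/t^\theta$ is nondecreasing and $\ell(t)/t^{2-\theta}$ is nonincreasing. Hence $\omega(\infty)=0$ and $o_k\le2\cdot4^{-k}\ell(2^k)$. The sums over $2^k\le t$ and over $2^k>t$ are each at most $2\ell(t)/(1-2^{-\theta})$.

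(c) Let $\tilde\ell(t)=\varepsilon^{-1}\int_0^\varepsilon\ell(e^ut)\,du$ and $m(t)=\ell(t)/t^2$. The weight function of $\tilde\ell$ is

$$\frac{\ell(e^\varepsilon t)-\ell(t)}{\varepsilon t^2}=\frac{e^{2\varepsilon}m(e^\varepsilon t)-m(t)}{\varepsilon}.$$

The first form gives $4^ko_k\le(\ell(2^{k+2})-\ell(2^k))/\varepsilon$, which we sum over $2^k\le t$. The second gives $o_k\le C(m(2^k)-m(2^{k+2}))/\varepsilon$, which we sum over $2^k>t$. Both sums telescope, and the limit of the weight function is at most $Cm(t)$. ∎

Part (a) covers the following losses at every scale.

| Loss | Weight function, up to a factor |
|---|---|
| Huber | $\min\{1,1/u\}$ |
| Tukey biweight | $(1-u^2)_+^2$ |
| Truncated quadratic | $\mathbf 1\{u\le1\}$ |
| Welsch (correntropy) | $e^{-u^2}$ |
| Cauchy | $(1+u^2)^{-1}$ |
| Geman–McClure | $(1+u^2)^{-2}$ |
| Power $p\in(0,2]$ | $u^{p-2}$ |

Part (b) allows derivatives of unbounded variation. Such losses are not mixtures of those in the table.

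## 3 Coresets for Regression with Regular Losses

### 3.1 Notations and Tools

Replacing $a_i$ by $(a_i,b_i)$ and $x$ by $(x,-1)$ raises $d$ by one. In proving the upper bound we may thus take $b_i=0$. We write $|\cdot|$ for the Euclidean norm, $\|x\|_\Gamma^2=x^\top\Gamma x$, and $\Sigma^{-1/2}$ for the pseudo-inverse of $\Sigma^{1/2}$. Functions and products of vectors act entrywise. Put

$$\phi(t)=1-e^{-t^2},\qquad\chi(t)=\min\{1,(1-t)_+\}.$$

A *bump* is an even $1$-Lipschitz function that vanishes outside $\{1\le|t|\le4\}$. The set of bumps is $\mathcal B$, and $\mathcal G=\mathcal B\cup\{\phi,-\phi\}$. Every $h\in\mathcal G$ satisfies $|h|\le3\phi$.

Fix rows $a_1,\dots,a_N\in\mathbb R^d$ and let $g$ be standard Gaussian in $\mathbb R^N$. We call $T\subset\mathbb R^N$ *small* if $T\subset[-C,C]^N$ and

$$G(T):=\mathbb E\sup_{f\in T}\langle g,f\rangle\le C\sqrt{Nd}.$$

We use four standard facts. See [17, 19] for the first three.

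**(F1)** Closed convex hulls, $C$-Lipschitz bounded images, sums and products of small sets are small. For images and products this is the Sudakov–Fernique inequality.

**(F2)** The set of vectors $(\mathbf 1\{|\langle a_i,z\rangle|\le1\})_i$, $z\in\mathbb R^d$, is small, because slabs have VC dimension $O(d)$.

**(F3)** By the majorizing measure theorem, $G(T)$ is within absolute factors of $\inf\sup_{f\in T}\sum_{m\ge0}2^{m/2}\operatorname{dist}(f,T_m)$. The infimum is over sets with $|T_0|=1$ and $|T_m|\le2^{2^m}$.

**(F4)** For probability laws $Q,\nu$ and an event $E$, we have $Q(E)\log(1/\nu(E))\le\mathrm{KL}(Q\|\nu)+\log2$.

A *code* consists of a reference law for a message and a decoder that maps messages to $\mathbb R^N$. Neither may depend on the vector $f$ to be described. An *encoder* knows $f$ and draws the message from another law. Its *cost* is the Kullback–Leibler divergence of that law from the reference law.

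The cost of a message with several parts is at most the sum of the expected conditional costs of the parts. By convexity, each of these may also be conditioned on the encoder's private randomness.

**Lemma 2.** Let $T\subset[-C,C]^N$.

(a) If $T$ is small, there are sets $T'_k$, $k\ge1$, with $\log|T'_k|\le C4^kd$ and $\sum_k2^k\operatorname{dist}(f,T'_k)\le C\sqrt N$ for all $f\in T$.

(b) Suppose there is a code for each $k\ge1$, and that every $f\in T$ has encoders of cost at most $C4^kd$ whose decoded vectors satisfy $\sum_k2^k\,\mathbb E|\hat f_k-f|\le C\sqrt N$. Then $T$ is small.

*Proof.* Part (a) and its converse follow from (F3) by matching $2^m$ with $4^kd$. The terms with $2^m\le Cd$ contribute at most $C\sqrt{Nd}$.

For (b) we may assume $T$ is finite. Let $D_k(f)=\mathbb E|\hat f_k-f|$. By Markov's inequality and (F4), the decoded reference message lies in the closed ball of radius $2D_k(f)$ around $f$ with probability at least $e^{-C4^kd}$. Select disjoint balls greedily in order of increasing radius. At most $e^{C4^kd}$ are selected, and each $f$ is within $4D_k(f)$ of a selected center. Now apply the converse of (a). ∎

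**Lemma 3.** For $M\succeq0$ let $q_i=a_i^\top Ma_i$. As $M$ varies, the vectors $\min\{q,17\}$, $e^{-q}$ and $\chi(q)$ form small sets.

*Proof.* If $Z\sim N(0,M)$, then $\mathbb Ee^{-\langle a_i,Z\rangle^2}=(1+2q_i)^{-1/2}$. Since $e^{-t^2}$ is an average of indicators of symmetric intervals, (F1) and (F2) show that the vectors $(1+2q)^{-1/2}$ form a small set. The three vectors in the statement are Lipschitz images of these. ∎

### 3.2 Complexity of Sums of Bumps

Consider finitely many *units* $(x_j,\beta_j)\in\mathbb R^d\times\mathcal B$, and define

$$
t_{ij}=\langle a_i,x_j\rangle,\qquad q_i=\sum_jt_{ij}^2,\qquad f_i=\sum_j\beta_j(t_{ij})\,\chi(q_i-t_{ij}^2). \tag{3}
$$

**Theorem 1.** The set of all vectors $f$ of the form (3) is small. The constants do not depend on the rows or on the number of units.

Note that $f_i=0$ if $q_i\ge17$, and that $|f_i|\le C$. The theorem is trivial for $N\le d$, so let $K=N/d>1$. Put $M=\sum_jx_jx_j^\top$ and $U=\{i:q_i\le100\}$.

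Since the rows and units are unbounded, we first need suitable coordinates. A *chart* is a pair $(R,\Sigma)$ with $R\subset[N]$ and $\Sigma\succeq0$ such that

$$a_ia_i^\top\preceq\Sigma\quad(i\in R),\qquad\sum_{i\in R}a_ia_i^\top\preceq K\Sigma .$$

The first half of the next proof is the leave-one-out argument of [7].

**Lemma 4.** For each $l\ge0$ there is a law $\nu_l$ on charts, independent of $M$, with the following property. For every $M\succeq0$ and every $U'\subset U$ with $|U'|\le2^{-l}N$, the event

$$E=\{\operatorname{tr}(M\Sigma)\le Cd,\ \ |U'\setminus R|\le2^{-l-1}N\}$$

has $\nu_l(E)\ge e^{-Cd(l+1)}$.

*Proof.* Given $V\subset[N]$ and $Z_1,Z_2\in\mathbb R^d$, let $\Sigma_0=\sum_{i\in V}a_ia_i^\top$ and $R_0=\{i:a_ia_i^\top\preceq\Sigma_0\}$. For a large constant $C_1$, define the chart

$$R=\Big\{i\in R_0:\max_{r=1,2}|\langle\Sigma_0^{-1/2}a_i,Z_r\rangle|\le C_1\Big\},\qquad\Sigma=\Sigma_0+\frac1K\sum_{i\in R}a_ia_i^\top .$$

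Under $\nu_l$, each row enters $V$ independently with probability $d/(2N)$, and $Z_1,Z_2$ are independent standard Gaussians.

Under a second law $Q$, only rows of $U'$ enter $V$, each independently with probability $p=\min\{1,32\cdot2^ld/N\}$. Given $V$, the $Z_r$ are independent with law $N(0,I+\Sigma_0^{1/2}M\Sigma_0^{1/2})$. Since $p|U'|\le32d$, we have $\mathbb E_Q\operatorname{tr}(M\Sigma_0)\le Cd$ and

$$\mathrm{KL}(Q\|\nu_l)\le32d\log(64\cdot2^l)+d+\mathbb E_Q\operatorname{tr}(M\Sigma_0)\le Cd(l+1).$$

We now work under $Q$. If $p=1$, then $U'\subset R_0$. Otherwise, let $E_i$ be the event $a_ia_i^\top\not\preceq\sum_{i'\in V\setminus\{i\}}a_{i'}a_{i'}^\top$. It contains $\{i\notin R_0\}$ and is independent of $\{i\in V\}$. If $E_i$ holds and $i\in V$, then $|\Sigma_0^{-1/2}a_i|^2>1/2$. These leverage scores sum to at most $d$ over $V$. Hence

$$\mathbb E|U'\setminus R_0|\le2d/p=2^{-l}N/16.$$

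For $i\in R_0$, the variable $\langle\Sigma_0^{-1/2}a_i,Z_r\rangle$ has variance in $[q_i,q_i+1]$. For large $C_1$, a row of $U'\cap R_0$ is therefore excluded from $R$ with probability at most $1/16$. Any row of $R_0$ is included with probability at most $C_1^2/q_i$. Thus $\mathbb E|U'\setminus R|\le2^{-l}N/8$ and $\mathbb E\operatorname{tr}(M\Sigma)\le Cd$. Markov's inequality gives $Q(E)\ge1/2$, and (F4) finishes the proof. ∎

*Proof of Theorem 1.* We construct the codes required by Lemma 2(b).

**Step 1: charts.** The encoder draws charts for $l=0,1,\dots$. Chart $l$ has law $\nu_l$ conditioned on $E$, where $U'$ is the part of $U$ not covered by earlier charts. We then delete from each $R_l$ the rows of earlier charts. The $R_l$ are now disjoint, $|U\cap R_l|\le2^{-l}N$, and the first $L$ charts miss at most $2^{-L}N$ rows of $U$.

Within a chart $(R,\Sigma)$, write $\hat a_i=\Sigma^{-1/2}a_i$ and $\hat x_j=\Sigma^{1/2}x_j$. For $i\in R$,

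$$
t_{ij}=\langle\hat a_i,\hat x_j\rangle,\qquad|\hat a_i|\le1,\qquad\sum_{i\in R}\hat a_i\hat a_i^\top\preceq KI,\qquad\sum_j|\hat x_j|^2\le Cd. \tag{4}
$$

**Step 2: one cost function for all levels.** In chart $l$, put $\alpha=(2^l/K)^{1/2}$ and

$$S_j=\{i\in R:q_i\le17,\ |t_{ij}|>\tfrac34\},\qquad S_j^+=\{i\in R:q_i\le100,\ |t_{ij}|>\tfrac12\}.$$

Each row lies in at most $400$ sets $S_j^+$, so $\sum_j|S_j^+|\le C2^{-l}N$. Let $\Gamma_j$ and $\Gamma_j^+$ be the sums of $\hat a_i\hat a_i^\top$ over $S_j$ and $S_j^+$ respectively.

For $\tau>0$, let $u_j=(u_{ij})_{i\in S_j}$ minimize

$$|u|^2+\tau^2\Big\|\alpha\sum_{i\in S_j}u_i\hat a_i-\hat x_j\Big\|_{\Gamma_j}^2 .$$

Set $u_{ij}=0$ for $i\notin S_j$, and let $\bar x_j=\alpha\sum_iu_{ij}\hat a_i$. Diagonalizing $\Gamma_j$ shows that $|\bar x_j|\le|\hat x_j|$, and that the minimum equals the first term in the bracket of

$$
\Phi_l(\tau)=\sum_j\Big[\tau^2\hat x_j^\top\Gamma_j(I+\tau^2\alpha^2\Gamma_j^2)^{-1}\hat x_j+\log\det\big(I+\tau^2\alpha^2(\Gamma_j^+)^2\big)\Big].
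$$

Integrating eigenvalue by eigenvalue gives

$$\int_0^\infty\frac{\Phi_l(\tau)}{\tau^2}\,d\tau\le\frac{\pi}{2\alpha}\sum_j|\hat x_j|^2+\pi\alpha\sum_j|S_j^+|\le C2^{-l/2}\sqrt{Nd}.$$

Let $\Phi=\sum_l\Phi_l$, a finite sum. If all $S_j^+$ in all charts are empty, then $\Phi=0$, and the terms involving $\tau_k$ below are absent. Otherwise $\Phi$ increases continuously from $0$ to $\infty$, and we define $\tau_k$ by $\Phi(\tau_k)=4^kd$. Since $\Phi(\tau)\ge\frac34\sum_{k\ge1}4^kd\,\mathbf 1\{\tau\ge\tau_k\}$, we obtain

$$
\sum_{k\ge1}\frac{4^kd}{\tau_k}\le C\sqrt{Nd}. \tag{5}
$$

Now fix a level $k$, and put $\tau=\tau_k$ and $\delta=2^{-9k}$. The message starts with the charts $l<4k$, at cost $Cdk^2$. Next it contains a nearest point $\hat q$ to $\bar q=\min\{q,17\}$ in the set $T_k'$ supplied by Lemmas 2(a) and 3. With a uniform reference law this costs $C4^kd$. Steps 3 and 4 are carried out in each of the $4k$ charts. Until Step 6, expectations are conditional on all charts.

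**Step 3: identifying the active units.** We hash the units with random signs, as in CountSketch [4]. Fix a uniform $2^{-3k/2}$-net of $\mathcal B$ consisting of at most $\exp(C2^{3k/2})$ bumps. A *label* $\lambda$ is a pair made of a net function $\beta^\lambda$ and a number in $[B]$, where $B=\delta^{-3}$. Unit $j$ receives a label $\lambda(j)$, made of the net function nearest to $\beta_j$ and an independent uniform number. It also receives an independent uniform sign $\zeta_j$.

For every label the encoder sends

$$Y_\lambda=\sum_{j:\lambda(j)=\lambda}\zeta_j\hat x_j+\text{independent }N(0,\eta^2I)\text{ noise},\qquad\eta^{-2}=C2^{3k/2}.$$

The reference law is pure noise. The encoder also sends $\lceil Ck\rceil$ independent vectors $Z_r\sim N(0,I+\sum_j\hat x_j\hat x_j^\top)$, with standard Gaussian reference law. By (4), this step costs at most $Cdk2^{3k/2}\le C4^kd$ over all the charts.

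The decoder *accepts* row $i\in R$ if the average of $\langle\hat a_i,Z_r\rangle^2$ over $r$ is at most $40$. An accepted row *flags* $\lambda$ if $|\langle\hat a_i,Y_\lambda\rangle|>5/8$. The flag is *strong* if this value exceeds $7/8$. A row that would flag more than $400$ labels flags none.

Call unit $j$ *large* for row $i$ if $t_{ij}^2>\delta$. A row with $q_i>100$ is *sound* if it is not accepted. A row with $q_i\le100$ is *sound* if the following hold:

1. it is accepted whenever $q_i\le17$;
2. its large units have distinct labels;
3. for every $\lambda$, the value $\langle\hat a_i,Y_\lambda\rangle$ is within $1/8$ of $\zeta_jt_{ij}$ if $\lambda$ labels a large unit $j$, and within $1/8$ of zero otherwise.

Every row is unsound with probability at most $C\delta$. Indeed, the acceptance conditions fail with probability at most $\delta$, by chi-square tail bounds. When $q_i\le100$, two large units collide with probability at most $(100/\delta)^2/B$. For the other units,

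$$\sum_\lambda\mathbb E\Big(\sum_{j\text{ not large},\ \lambda(j)=\lambda}\zeta_jt_{ij}\Big)^4\le\delta q_i+\frac{3q_i^2}{B}\le C\delta .$$

So all these sums are at most $1/16$ in absolute value, except with probability $C\delta$. The same holds for the Gaussian noise, by a union bound over labels and the choice of $\eta$.

For a sound row $i$, each flag is the label of exactly one unit $j$ with $i\in S_j^+$. Every unit with $i\in S_j$ has its label flagged.

**Step 4: sending the values.** The message ends with a real number $\xi_{i\lambda}$ for each flag. Under the reference law these are independent standard Gaussians. The decoder computes

$$X_\lambda=\alpha\sum_{i\text{ flags }\lambda}\xi_{i\lambda}\hat a_i,\qquad\hat t_{i\lambda}=\langle\hat a_i,X_\lambda\rangle,\qquad\hat f_i=\sum_{\lambda\text{ strong flag of }i}\beta^\lambda(\hat t_{i\lambda})\,\chi(\hat q_i-\hat t_{i\lambda}^2).$$

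It sets $\hat f_i=0$ outside the $4k$ charts.

For unsound rows, the encoder uses the reference law. Let $\hat S_j$ be the set of sound rows in $S_j^+$ that flag $\lambda(j)$. Let $A_j$ be the matrix with rows $\hat a_i$, $i\in\hat S_j$, and put $H_j=\tau^2\alpha^2A_j\Gamma_jA_j^\top$. The encoder draws independent vectors $\gamma_j\sim N(0,(I+H_j)^{-1})$ and sends

$$\xi_{i,\lambda(j)}=\zeta_j(u_{ij}+\gamma_{ij}),\qquad i\in\hat S_j .$$

The function $\det(I+PP')$ is monotone in each of its positive semidefinite arguments. Since $\Gamma_j\preceq\Gamma_j^+$ and $A_j^\top A_j\preceq\Gamma_j^+$,

$$
\operatorname{tr}\big(H_j(I+H_j)^{-1}\big)\le\log\det(I+H_j)\le\log\det\big(I+\tau^2\alpha^2(\Gamma_j^+)^2\big). \tag{6}
$$

The cost in chart $l$ is at most $\frac12\sum_j\big(|u_j|^2+\log\det(I+H_j)\big)\le\Phi_l(\tau)$. The entire message therefore costs at most $C4^kd$.

**Step 5: error in the values.** Put $n_j=\alpha A_j^\top\gamma_j$. Then

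$$X_\lambda=\sum_{j:\lambda(j)=\lambda}\zeta_j(\bar x_j+n_j)-e_\lambda+e'_\lambda,$$

where

$$e_\lambda=\alpha\sum_{i\text{ unsound}}\ \sum_{j:\lambda(j)=\lambda}\zeta_ju_{ij}\hat a_i,\qquad e'_\lambda=\alpha\sum_{i\text{ unsound},\ i\text{ flags }\lambda}\xi_{i\lambda}\hat a_i .$$

We bound

$$\mathcal E_l=\mathbb E\sum_j\ \sum_{i\in S_j\text{ sound}}\big(\hat t_{i,\lambda(j)}-\zeta_jt_{ij}\big)^2$$

by a constant times the sum of four contributions.

- *The unit itself.* By the definition of $u_j$ and (6), $\sum_j\mathbb E\|\bar x_j+n_j-\hat x_j\|_{\Gamma_j}^2\le\Phi_l(\tau)/\tau^2$.
- *Other units with the same label.* The $\bar x_j$ do not depend on the random labels or signs. Given Step 3, the $n_j$ are independent and centered, with covariance at most $\alpha^2\Gamma_j^+$. Two units share a label with probability at most $1/B$. By (4), the contribution is at most
$$\frac{CK}{B}\sum_j\big(|\bar x_j|^2+\alpha^2|S_j^+|\big)\le C\delta N.$$
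- *The terms $e_\lambda$.* By soundness, each pair $(i,\lambda)$ occurs at most once in $\mathcal E_l$. The $u_{ij}$ do not depend on Step 3. Using (4) twice bounds the contribution by
$$K\,\mathbb E\sum_\lambda|e_\lambda|^2\le CK^2\alpha^2\delta\sum_j|u_j|^2\le C2^l4^k\delta N.$$
- *The terms $e'_\lambda$.* Each row has at most $400$ flags. The contribution is at most $K\,\mathbb E\sum_\lambda|e'_\lambda|^2\le CK\alpha^2\delta N=C2^l\delta N$.

Summing over $l<4k$ gives

$$
\sum_{l<4k}\mathcal E_l\le\frac{C4^kd}{\tau_k^2}+C2^{-3k}N. \tag{7}
$$

**Step 6: error in the output.** For a bump $\beta$, the map $(t,q)\mapsto\beta(t)\chi(q-t^2)$ is bounded, $C$-Lipschitz, even in $t$, and zero at $q=17$. Hence every row with $q_i>17$ satisfies $|\hat f_i-f_i|\le C|\hat q_i-\bar q_i|$.

Consider a sound row with $q_i\le17$. Its strong flags are labels of units with $i\in S_j$, and they include the labels of all units with $|t_{ij}|>1$. Therefore

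$$|\hat f_i-f_i|\le C\Big(\sum_{j:i\in S_j}|\hat t_{i,\lambda(j)}-\zeta_jt_{ij}|+|\hat q_i-\bar q_i|+2^{-3k/2}\Big).$$

Each remaining row is unsound, or belongs to $U$ and is missed by the $4k$ charts. Their expected number is at most $C2^{-4k}N$, and each has error at most $C$. Using (7) and averaging over the charts,

$$\mathbb E|\hat f-f|\le C\,\mathbb E\frac{2^k\sqrt d}{\tau_k}+C\operatorname{dist}(\bar q,T_k')+C2^{-3k/2}\sqrt N .$$

Multiply by $2^k$ and sum over $k$. The law of the charts does not depend on $k$, so (5) and Lemma 2(a) bound the sum by $C\sqrt N$. Lemma 2(b) now proves Theorem 1. ∎

**Remark 1.** Covering at accuracy $2^{-k}\sqrt N$ with entropy $4^kd$ would contribute $\sqrt{Nd}$ at every level and lose a logarithm. We avoid this because the reference law in Step 4 is additive when units are merged. All levels then share one function $\Phi$, which gives (5).

### 3.3 Size of the Coreset

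We can now state the main result.

**Theorem 2.** For any $n$ observations in dimension $d$ and any $0<\varepsilon<1$, there is $w\in[0,\infty)^n$ with at most

$$C\,\frac d{\varepsilon^2}\log\Big(2+\frac{n\varepsilon^2}d\Big)$$

nonzero entries such that, for every $x$ and every loss $\ell$ with finite envelope,

$$\Big|\sum_i(w_i-1)\,\ell(r_i(x))\Big|\le\varepsilon\sum_i\ell^\sharp(r_i(x)).$$

In particular, $w$ is a $\Lambda\varepsilon$-coreset for every $\Lambda$-regular loss.

Lemma 1(a) gives the first claim of Section 1.3. Applying the theorem with accuracy $c\varepsilon^2$ and using Lemma 1(c) gives the third.

The proof needs two lemmas about fixed rows $a_1,\dots,a_N$. For a finitely supported measure $\mu\ge0$ on $\mathcal G\times\mathbb R^d$, write

$$y_i=\int h(\langle a_i,x\rangle)\,d\mu(h,x),\qquad v_i=\int\phi(\langle a_i,x\rangle)\,d\mu(h,x).$$

**Lemma 5.** To each $\mu$ one can assign $\kappa\in[0,1]^N$ with $1-\kappa_i\le3v_i$, in such a way that the vectors $\kappa y$ form a small set.

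*Proof.* Let $(h_j,x_j)$ be a Poisson process with intensity $\mu$. Put $\beta_j=h_j$ if $h_j$ is a bump and $\beta_j=0$ otherwise, and define $q$ and $f$ by (3). Split $y=y^{\mathcal B}+y^+-y^-$ according to whether $h$ is a bump, $\phi$ or $-\phi$.

We use the Poisson Laplace functional and the Mecke formula [10]. The latter states that a Poisson process $\Pi$ with intensity $\mu$ satisfies $\mathbb E\sum_{z\in\Pi}\Psi(z,\Pi-\delta_z)=\int\mathbb E\Psi(z,\Pi)\,d\mu(z)$. They give

$$\mathbb Ee^{-q}=e^{-v},\qquad\mathbb Ef=y^{\mathcal B}\,\mathbb E\chi(q).$$

Take $\kappa=e^{-v}\,\mathbb E\chi(q)$. Since $1-\chi(q)\le2(1-e^{-q})$, we have $1-\kappa\le3v$. Moreover,

$$\kappa y^{\mathcal B}=e^{-v}\,\mathbb Ef,\qquad\kappa y^\pm=\mathbb E\chi(q)\cdot y^\pm e^{-y^\pm}\cdot e^{-(v-y^\pm)}.$$

By Theorem 1, Lemma 3 and (F1), the vectors $\mathbb Ef$, $\mathbb E\chi(q)$ and $e^{-v}$ range over small sets. The vectors $e^{-(v-y^\pm)}$ and $e^{-y^\pm/2}$ have the form $e^{-v}$ for other measures. Finally, $te^{-t}$ is a Lipschitz function of $e^{-t/2}$ for $t\ge0$. So every factor ranges over a small set, and (F1) applies. ∎

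Let $F(x)=\sum_{i\le N}\phi(\langle a_i,x\rangle)$, and define the closed symmetric convex set

$$P_\rho=\Big\{s\in\mathbb R^N:\ \Big|\sum_is_i\,h(\langle a_i,x\rangle)\Big|\le\rho F(x)\ \text{ for all }h\in\mathcal G,\ x\in\mathbb R^d\Big\}.$$

**Lemma 6.** Let $\rho=C\sqrt{d/N}$ for a large constant $C$, and let $m_1,\dots,m_N\in(0,1]$. There is $s\in P_\rho$ with $|s_i|\le m_i$ for all $i$ and $s_i=-m_i$ for at least $cN$ indices.

*Proof.* We first show that

$$
\mathbb E\operatorname{dist}(g,P_\rho)\le0.01\sqrt N. \tag{8}
$$

Let $T$ consist of $0$ and the vectors $(h(\langle a_i,x\rangle)/F(x))_i$ with $h\in\mathcal G$ and $F(x)>0$. Then $P_\rho$ is $\rho$ times the polar of $T$. Let $s$ be the projection of $g$ onto $P_\rho$, and let $z=g-s$. For all $s'\in P_\rho$ we have $\langle z,s'\rangle\le\langle z,s\rangle\le|g|^2$. Taking $s'=0$ gives $|z|^2\le\langle g,z\rangle$, so $|z|\le|g|$. The bipolar theorem gives

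$$z\in\frac{|g|^2}{\rho}\,\overline{\operatorname{conv}}\,T.$$

Fix $\theta\in(0,1)$. Each point of $\operatorname{conv}T$ equals $y/(\theta N)$ for a measure $\mu$ with $\sum_iv_i\le\theta N$. The corresponding $\kappa$ satisfies $\|1-\kappa\|_4^4\le3\theta N$. Let $W(g)=\sup_\mu\langle g,\kappa y\rangle\ge0$. Split $g=\kappa g+(1-\kappa)g$, apply Hölder's inequality to the second part, and pass to the closure. This yields

$$|z|^2\le\frac{|g|^2}{\rho\theta N}\,W(g)+|g|\,\|g\|_4\,(3\theta N)^{1/4}.$$

By Lemma 5, $\mathbb EW(g)\le C\sqrt{Nd}$. Taking square roots and using the Cauchy–Schwarz inequality,

$$\mathbb E|z|\le C\Big(\frac{\sqrt{Nd}}{\rho\theta}\Big)^{1/2}+C\theta^{1/8}\sqrt N .$$

Choosing $\theta$ small, and then the constant in $\rho$ large, proves (8).

The rest is the projection argument of Rothvoss [16]. For $I\subset[N]$ with $|I|\le10^{-4}N$, let $P^I=\{s\in P_\rho:s_i=0\text{ for }i\in I\}$. Enlarge $\rho$ by a constant factor and apply (8) to the rows outside $I$. This gives

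$$\mathbb E\operatorname{dist}(g,P^I)\le\sqrt{|I|}+0.01\sqrt N\le0.02\sqrt N.$$

By Gaussian concentration, $\operatorname{dist}(g,P^I)\ge0.1\sqrt N$ has probability at most $e^{-0.003N}$. There are at most $e^{0.002N}$ such sets $I$. On the other hand,

$$\mathbb E\operatorname{dist}(g,[-1,1]^N)\ge\sqrt N\,\mathbb E(|g_1|-1)_+\ge0.16\sqrt N.$$

For $N$ above an absolute constant, concentration therefore gives a vector $g$ whose distance from every $P^I$ is less than $0.1\sqrt N$, and whose distance from $[-1,1]^N$ is more than $0.1\sqrt N$.

Let $s$ be the projection of this $g$ onto $P_\rho\cap\prod_i[-m_i,m_i]$, and let $I=\{i:|s_i|=m_i\}$. Removing slack constraints does not change the minimizer of a convex problem. If $|I|\le10^{-4}N$, it follows that $|g-s|\le\operatorname{dist}(g,P^I)<0.1\sqrt N$, a contradiction. Hence $|I|>10^{-4}N$, and one of $\pm s$ has the required property.

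For bounded $N$ we may take $\rho\ge3$, and then $[-1,1]^N\subset P_\rho$. ∎

*Proof of Theorem 2.* Let $F$ now be the sum over all $n$ rows. We first find $w$ of the stated size such that

$$
\Big|\sum_i(w_i-1)\,h(\langle a_i,x\rangle)\Big|\le\varepsilon F(x)\qquad\text{for all }h\in\mathcal G,\ x\in\mathbb R^d. \tag{9}
$$

Start from $w=\mathbf 1$. At the beginning of round $k=0,1,\dots$ there are $N_k$ positive weights, all at most $2^k$. Divide them into class $0$, where $0<w_i\le1$, and classes $j=1,\dots,k$, where $2^{j-1}<w_i\le2^j$. The classes of size at least $N_k/(2(k+1))$ contain at least half of these rows. In each such class, apply Lemma 6 with $m_i=2^{-j}w_i$ and replace $w_i$ by $w_i+2^js_i$.

Weights stay nonnegative and at most double, and $N_{k+1}\le(1-c)N_k$. The round changes the sum in (9) by at most

$$C\sqrt{\frac{d(k+1)}{N_k}}\,\Big(F(x)+2\sum_iw_i\,\phi(\langle a_i,x\rangle)\Big).$$

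The term $F(x)$ accounts for class $0$. The last bracket is at most $5F(x)$ as long as the accumulated error is at most $F(x)$.

Stop as soon as $N_k\le N^*:=C'd\varepsilon^{-2}\log(2+n\varepsilon^2/d)$. If any rounds are performed, there are at most $1+C\log(n/N^*)$ of them. Since the $N_k$ decrease geometrically, the accumulated error is at most

$$C\sqrt{\frac{d\,(1+\log(n/N^*))}{N^*}}\;F(x)\le\varepsilon F(x)$$

for large $C'$. This proves (9).

We next pass to general losses. Since $x$ is arbitrary, (9) holds for every dilate $h(\cdot/\sigma)$, with right side $\varepsilon F(x/\sigma)$.

Let $\varphi$ be a loss whose weight function is bounded by $1$ in absolute value, constant on $(0,1]$ and zero on $[2,\infty)$. Choose bounded constants $A,A'$ with $A+4A'=\varphi(1)$ and $A+A'=\varphi(2)$. The remainder $\psi(t)=\varphi(t)-A\phi(t)-A'\phi(2t)$ satisfies, almost everywhere,

$$|\psi(t)|+|t\psi'(t)|\le C\min\{t^4,t^{-2}\}.$$

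Multiply $\psi$ by the partition of unity $\big(1-\big|\log_2|t|-j-1\big|\big)_+$, $j\in\mathbb Z$. This gives

$$\psi(t)=C\sum_{j\in\mathbb Z}\min\{16^j,4^{-j}\}\,\beta_j(t/2^j),\qquad\beta_j\in\mathcal B .$$

Moreover, $\sum_j\min\{16^j,4^{-j}\}\,\phi(t/2^j)\le C\min\{t^2,1\}$. Hence (9) implies

$$
\Big|\sum_i(w_i-1)\,\varphi(\langle a_i,x\rangle)\Big|\le C\varepsilon\sum_i\min\{\langle a_i,x\rangle^2,1\}. \tag{10}
$$

By (2), a loss with finite envelope has an absolutely convergent expansion

$$\ell(t)=\tfrac12\omega(\infty)t^2+\sum_k4^ko_k\,\varphi_k(t/2^k),$$

with each $\varphi_k$ as above. Apply (10) to each term of the sum. For the first term, apply (9) to $\sigma^2\phi(t/\sigma)$ and let $\sigma\to\infty$. The total error is at most $C\varepsilon\sum_i\ell^\sharp(\langle a_i,x\rangle)$. Rescaling $\varepsilon$ proves Theorem 2. ∎

### 3.4 Optimality of the Size

The next theorem applies to the first six losses in the table of Section 2.

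**Theorem 3.** Let $\ell\ge0$ be even, with $\ell(1)>0$ and $\ell(t)\le A\,\ell(1)\min\{t^2,|t|\}$ for all $t$. Let $d\ge2$, $0<\varepsilon\le1/26$ and $m=d\min\{d,\varepsilon^{-2}\}$. For every $n$ there are $n$ observations for which every $\varepsilon$-coreset for $\ell$ has size at least

$$c_A\min\{n,\ m\log(2+n/m)\},$$

where $c_A>0$ depends only on $A$.

The proof places a hard instance for cut sparsification, of the kind used in [1], at many scales. It then shows that errors at different scales cannot cancel.

*Proof.* Let $k=\min\{\lfloor d/2\rfloor,\lfloor1/(648\varepsilon^2)\rfloor\}\ge1$. On the vertex set $[d]$, take $\lfloor d/(2k)\rfloor$ disjoint copies of the complete bipartite graph $K_{k,k}$. The number $m_0$ of edges is within absolute factors of $m$.

Fix the integer $D=\lceil4A+1\rceil$. For $j=0,\dots,L-1$ and each edge $uv$, include $D^{3j}$ copies of the row $D^{-2j}(e_u-e_v)$, with label zero. Given an $\varepsilon$-coreset, let $w_{j,uv}$ be the total weight of these copies divided by $D^{3j}$.

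For a vertex set $S$ with cut $\partial S$, put $\Delta_j=\sum_{uv\in\partial S}(w_{j,uv}-1)$. Condition (1) at $x=D^{2j'}\mathbf 1_S$ reads

$$\Big|\sum_jT_{j'j}\Delta_j\Big|\le\varepsilon|\partial S|\sum_jT_{j'j},\qquad T_{j'j}=D^{3(j-j')}\,\frac{\ell(D^{2(j'-j)})}{\ell(1)}.$$

We have $T_{jj}=1$ and $0\le T_{j'j}\le AD^{-|j-j'|}$. So the off-diagonal entries of each row sum to at most $1/2$. Choosing $j'$ to maximize $|\Delta_{j'}|$ gives

$$
|\Delta_j|\le3\varepsilon|\partial S|\qquad\text{for all }j\text{ and }S. \tag{11}
$$

Fix $j$ and one copy of $K_{k,k}$, and let $H$ be the $k\times k$ matrix with entries $w_{j,uv}-1$. For sign vectors $\xi,\xi'$,

$$\xi^\top H\xi'=\sum_{u,v}H_{uv}-2\sum_{\xi_u\ne\xi'_v}H_{uv}.$$

Both sums are over cuts, so (11) gives $\xi^\top H\xi'\le9\varepsilon k^2$.

Suppose $Z$ edges of this copy have $w_{j,uv}=0$. A row of $H$ containing $z$ of them has norm at least $\sqrt z\ge z/\sqrt k$. Choose $\xi'$ at random and $\xi$ optimally. Khintchine's inequality gives

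$$9\varepsilon k^2\ge\frac1{\sqrt2}\sum_u|H_{u\cdot}|\ge\frac Z{\sqrt{2k}}.$$

By the choice of $k$, we get $Z\le k^2/2$. The coreset therefore has size at least $Lm_0/2$.

The construction has $m_0\sum_{j<L}D^{3j}$ rows. If $n\ge m_0$, we can take $L\ge c_A\log(2+n/m_0)$ and pad with zero rows. If $n<m_0$, take $L=1$ and keep only $\lfloor n/k^2\rfloor$ copies, or one copy with side $\lfloor\sqrt n\rfloor$ when $n<k^2$. This leaves at least $n/4$ edges, and the same argument applies. ∎

### 3.5 Comments on the Results

Our first comment concerns sharpness. For $d^{-1/2}\le\varepsilon\le1/26$, Theorems 2 and 3 show that the worst-case coreset size of each of the six robust losses is

$$\Theta\Big(\min\Big\{n,\ \frac d{\varepsilon^2}\log\Big(2+\frac{n\varepsilon^2}d\Big)\Big\}\Big).$$

For the Tukey loss this removes both the factor $d^{o(1)}$ and the norm restrictions of [9]. For the Huber loss it removes the factor $\log^3(d\varepsilon^{-1}\log n)$ and shows that the remaining logarithm is necessary. In particular, convexity of the loss does not make its coresets smaller.

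Our second comment concerns the origin of the techniques. The scheme of iterated partial coloring comes from [14, 15, 16]. The Gaussian projection in Lemma 3 is a stable sketch in the sense of [8]. The function $\Phi$, an approximation term plus a small-ball term, is analogous to the concentration function of a Gaussian prior [18]. To our knowledge, Theorem 1 and its use through the Poisson representation in Lemma 5 are new. They take the place of the volume estimates in [2, 15], which rely on convexity or on a finite group.

## 4 Conclusion

We determined, up to constants and for $d\ge\varepsilon^{-2}$, the size of coresets for the classical robust regression losses. One set of weights attains this size for all of them and at all scales. Three questions remain: whether these weights can be found in polynomial time, how the size depends on $\varepsilon$ when $d<\varepsilon^{-2}$, and whether $\varepsilon^{-4}$ can be replaced by $\varepsilon^{-2}$ for the whole class in Lemma 1(c).
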